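# Multi-Scale Sampling and the Exact Cost of Finding Significant PageRanks

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a directed network on $n$ nodes, a threshold $\Delta$ and a factor $c>1$, the SignificantPageRanks problem asks for a set that includes every node of PageRank at least $\Delta$ and excludes every node of PageRank below $\Delta/c$. Borgs, Brautbar, Chayes and Teng placed its cost between $\Omega(n/\Delta)$ and $\tilde O(n/\Delta)$. We determine the cost up to a constant factor, jointly in all parameters. Put $k=n/\Delta$ and $\beta=1-1/c$. With teleportation probability $\alpha$ and failure probability $\delta$, the cost is $\Theta(k\log(k/\delta)/(\alpha\beta^2))$ as long as this is at most a small multiple of $n^2$. We also find the exact cost when in-degrees are bounded and $\Delta$ is not too small. It is polynomially smaller than $n/\Delta$, and is attained by a new multi-scale choice of walk lengths.

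Our second contribution is an optimal version of the multi-scale column-sum theorem of Borgs et al. When a row query of additive precision $\epsilon$ and relative precision $\lambda$ costs $\lambda^{-\gamma}/\epsilon$, with $\gamma\neq1$, finding the significant columns of a stochastic matrix costs $\Theta(k\log k\,\log(k/\delta)\,\beta^{-\max\{2,\gamma+1\}})$. The previous exponent of $1/\beta$ was $\gamma+3$.

## 1 Introduction

In many applications only the most central nodes of a network matter, and one would like to list them without reading the whole network. This paper determines how much reading is needed when centrality is measured by PageRank.

### Identifying Nodes with Significant PageRanks

We scale PageRank so that its values sum to $n$, and study the following problem of Borgs, Brautbar, Chayes and Teng [3].

> **SignificantPageRanks:** *Given $G$, $\Delta\in[1,n]$ and $c>1$, output with probability at least $1-\delta$ a set containing all nodes of PageRank at least $\Delta$ and none of PageRank less than $\Delta/c$.*

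Throughout, $k=n/\Delta$ and $\beta=1-1/c$. In this introduction, $\alpha\le1/2$, $c\le2$ and $\delta\le1/3$.

The algorithm of [3] samples nodes and follows random out-links. Its cost is $k\beta^{-5}$ times a polylogarithmic factor, and the accompanying lower bound is $\Omega(k)$. Later Monte Carlo analyses improved the upper bound but left a gap. We close it by showing that the complexity is
$$\Theta\Big(\frac{k}{\alpha\beta^2}\log\frac k\delta\Big).\tag{1}$$
This holds for a large constant $C$ whenever $C\le\Delta\le n/C$ and the expression is at most $n^2/C$. The lower bound also applies to algorithms that may use in-links and adjacency tests.

Formula (1) is the extreme case of a finer result. Suppose that all in-degrees are at most $D$, where $(1-\alpha)^2D\ge9/8$. For $\alpha\le1/4$ this covers every $D\ge2$. Put
$$\rho=\frac{\ln D}{\ln((1-\alpha)D)}>1,\qquad K=\max\{1,\,n/\Delta^{\rho}\}.$$
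We give an algorithm of cost
$$O\Big(\frac{K}{\beta^2}\Big(\frac1\alpha+\log_D\Delta\Big)\log\frac{2K}\delta\Big).\tag{2}$$
We prove that (2) is optimal once $K\geq C$ and $\Delta$ exceeds a fixed polynomial in $1/\alpha$, $1/\beta$ and $\log(K/\delta)$. For example, $\alpha=0.15$ and $D=2$ give $\rho\approx1.31$.

### Multi-Scale Matrix Sampling

The main theorem of [3] concerns an abstraction of the problem.

> **SignificantMatrixColumns:** *Given approximate access to the rows of an $n\times n$ right-stochastic matrix, output with probability at least $1-\delta$ a set containing all columns of sum at least $\Delta$ and none of sum less than $\Delta/c$.*

A row query of additive precision $\epsilon$ and relative precision $\lambda$ costs $\lambda^{-\gamma}/\epsilon$. Theorem 4.3 of [3] gives cost $\tilde O(k\beta^{-(\gamma+3)})$ for positive integers $\gamma$. We show that for $\gamma\ne1$ the complexity is
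$$\Theta\Big(\frac{k\log k}{\beta^{\max\{2,\gamma+1\}}}\log\frac k\delta\Big),\tag{3}$$
under the mild size conditions of Theorem 4.3 below. At $\gamma=1$ our two bounds differ by a factor $\log^2(2/\beta)$.

For constant $\alpha$, $c$ and $\delta$, the matrix problem therefore costs $\Theta(k\log^2k)$ and the PageRank problem costs $\Theta(k\log k)$. The abstraction loses exactly one logarithm.

**Discussion.** In (1) the new part is the lower bound. In (2) and (3) both the upper and the lower bounds are new. Our PageRank lower bounds use directed graphs, and we leave the undirected case open. They concern queries to the graph itself. The "strong query model" of [3] reveals PageRank values for free, and so cannot exhibit the cost of estimating them.

### Related Work

Estimating PageRank from the endpoints of random walks is classical [2]. Jiang, Liu, Luo and Xiao [10] first collect candidates and then estimate only those, which replaces $\log n$ by $\log k$. Their method gives the upper bound in (1), and we use the same two phases. They also prove a lower bound $\Omega(\min\{m,k\log k\})$ for single-source personalized PageRank on graphs with $m$ edges, with $\alpha$, $c$ and $\delta$ constant. Yang et al. [13] obtain tight bounds for estimating PageRank in $\ell_p$ norms with $\alpha$ fixed, using edges oriented by biased coins. Cui, Wei and Yang [4] use hidden edge swaps to prove $\alpha$-dependent lower bounds for a single pair of nodes in an undirected graph. We use both devices. The difficulty here is to make the costs of accuracy, confidence and teleportation multiply, with teleportation uniform over all nodes.

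The closest work to (2) is that of Thorup, Wang, Wei and Yang [12] on the PageRank of one node. They observe that short walks contribute little when in-degrees are bounded, and extend every walk by a fixed number of steps. For fixed $\alpha$ and $D$, their sampler yields cost $\tilde O(K\beta^{-1-\rho})$ for our problem, although they do not state this. So the quantity $K$ is implicit in their work. We lower the exponent $1+\rho$ to $2$ by sampling short walks at geometrically decreasing rates, and we prove that each factor in (2) is needed.

The matrix model is close to the precision sampling of Andoni, Krauthgamer and Onak [1]. Our matrix algorithm adapts multilevel Monte Carlo [8], with smoothed thresholds [9] and random truncation [11]. Here random truncation also protects against an adversarial oracle. Lemma A.2 is a bound of a kind known from noisy computation [6, 14], and we include a short proof. Hiding a parity in two parallel tracks is a standard device; see [5].

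### Organization

Section 2 fixes notation. Section 3 treats a simpler problem about one unknown number. Section 4 uses its solution to prove (3). Section 5 proves (1) and (2). The appendix contains the probabilistic tools.

## 2 Preliminaries

We write $\log$ for $\log_2$, and $C$ for a sufficiently large constant. Constants are absolute, except that in Sections 3 and 4 they may depend on $\gamma$. Cost means expected cost on the worst input. With hashing, the expected running times of our algorithms are proportional to their costs.

Graphs are directed, have no parallel edges, and may have self-loops. Every node has an out-link. Let $P$ be the transition matrix of the random walk and let $x_t=\mathbf 1P^t$. The PageRank of $v$ is
$$\mathrm{pr}(v)=\sum_{t\ge0}\mathrm{pr}_t(v),\qquad \mathrm{pr}_t(v)=\alpha(1-\alpha)^tx_t(v).$$
Equivalently, $\mathrm{pr}(v)=\alpha+(1-\alpha)\sum_{u\to v}\mathrm{pr}(u)/\mathrm{outdeg}(u)$.

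Our graph algorithm samples only uniform nodes and uniform out-links. In the lower bounds, an algorithm may in addition ask for a degree, an $i$-th in-link or an $i$-th out-link of any named node, or test whether a link is present. Each query costs one unit.

Our lower bounds come from the following **coin problem**. There are $J$ boxes with independent uniform signs $\theta_j\in\{\pm1\}$. Box $j$ holds finitely many coins, which given the signs are independent $\pm1$ variables of mean $\theta_j\eta$. We call $\eta\le 1/2$ the bias. A reader inspects coins adaptively and must report all the signs. By Lemma A.2, a reader with error at most $2\delta\le1/8$ inspects in expectation at least
$$\frac{J}{16\eta^2}\ln\frac{J}{8\delta}\tag{4}$$
coins. In proving lower bounds we may assume $\delta\le1/16$. Indeed, error $1/3$ is reduced to $1/16$ by running a constant number of independent copies and keeping the elements output by a majority.

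## 3 Multi-Scale Approximation of a Single Entry

Consider one unknown number $x\in[0,1]$. A query $(\epsilon,\lambda)\in(0,1]^2$ costs $\lambda^{-\gamma}/\epsilon$ and returns some $\tilde x$ with $|\tilde x-x|\le\lambda x+\epsilon$. The answer may depend on everything that has happened so far.

Given $w\in(0,1]$ and $t\in\{0,w\}$, we want to estimate the *slice*
$$\sigma(x)=\min\{1,\max\{0,(x-t)/w\}\}.$$
Put $\chi(x)=0$ if $t=w$ and $x<w/2$, and $\chi(x)=1$ otherwise. Note that $\sigma\le\chi$.

The scheme of [3] compares $\tilde x$ with a sharp threshold, and must make every comparison at relative precision about $\beta$. A slice is Lipschitz, so each refinement of $\tilde x$ changes it only slightly. We can therefore refine rarely and reweight. Set
$$B=\lceil\log(24/\beta)\rceil,\qquad\kappa=\frac{\gamma+3}2,\qquad s_b=2^{-\kappa b},\qquad V=\sum_{b=0}^B2^{(\gamma-1)b/2}.$$

**Algorithm 1: Refine$(t,w)$**

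1. Set $Z=0$, $y_{-1}=0$ and $b=0$.
2. Query with $\lambda=2^{-b}/4$ and $\epsilon=\lambda w$. Set $y_b=\sigma(\tilde x)$, and add $(y_b-y_{b-1})/s_b$ to $Z$.
3. If $b<B$, then with probability $2^{-\kappa}$ increase $b$ by one and go to Step 2.
4. Return $Z$.

**Lemma 3.1 (Single Entry).** *For every oracle, Refine has expected cost $O(V/w)$, and*
$$|\mathbf E Z-\sigma(x)|\le\frac{\beta}{24}\chi(x),\qquad \mathbf EZ^2\le121V\chi(x),\qquad |Z|\le528V/\beta.$$

*Proof.* Level $b$ is reached with probability $s_b$ and costs $4^{\gamma+1}2^{(\gamma+1)b}/w$. Since $\gamma+1-\kappa=(\gamma-1)/2$, the cost bound follows.

We next claim that
$$|y_b-\sigma(x)|\le2^{-b}\chi(x).\tag{5}$$
If $\chi(x)=0$, then $\tilde x\le\frac54x+\frac14w<w$, so $y_b=\sigma(x)=0$. If $x\ge3w$, then $\tilde x\ge\frac34x-\frac14w\ge2w$, so $y_b=\sigma(x)=1$. Otherwise $|\tilde x-x|\le4\lambda w=2^{-b}w$, and $\sigma$ is $(1/w)$-Lipschitz. This proves (5).

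When level $b$ is reached, put
$$U_b=y_{b-1}+s_b\sum_{b'\ge b}\frac{y_{b'}-y_{b'-1}}{s_{b'}},$$
where the sum is over the levels reached. Then $U_0=Z$ and $U_B=y_B$. For $b<B$, we have $U_b=y_b$ if the procedure stops at level $b$, and $U_b=y_b+2^\kappa(U_{b+1}-y_b)$ if it continues.

The decision to continue is drawn after $y_b$ is fixed. Hence, given the history up to that decision, the expectation of $U_b$ equals that of $U_{b+1}$ conditioned on continuing. Downward induction from (5) gives $|\mathbf EZ-\sigma(x)|\le2^{-B}\chi(x)\le\beta\chi(x)/24$.

Finally, (5) gives $|y_b-y_{b-1}|\le3\cdot2^{-b}\chi(x)$. As $\kappa\ge3/2$, a run that ends at level $b$ has $|Z|\le11\cdot2^{(\kappa-1)b}\chi(x)$. Such a run has probability at most $s_b$, so
$$\mathbf EZ^2\le121\chi(x)\sum_b2^{(\kappa-2)b}=121V\chi(x).$$
The last bound follows from $2^{(\kappa-1)B}\le2^BV\le48V/\beta$. ∎

## 4 Multi-Scale Matrix Sampling

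### 4.1 The Matrix Access Model

Let $(m_{i,j})$ be right-stochastic and fix $\gamma\ge0$. The query *matrixAccess*$(i,\epsilon,\lambda)$ costs $\lambda^{-\gamma}/\epsilon$. It returns a sparse vector $\tilde m$, with $O(\lambda^{-\gamma}/\epsilon)$ nonzero entries, such that
$$|\tilde m_j-m_{i,j}|\le\lambda m_{i,j}+\epsilon\quad\text{for all }j.$$
The basic, purely additive model of [3] is covered by $\gamma=0$. Their general model is treated in Corollary 4.2.

### 4.2 A Multi-Scale Algorithm

Put $\tau=1/k$ and $h=\lceil\log k\rceil$. Let $t_0=0$ and $w_0=\tau$, and let $t_a=w_a=2^{a-1}\tau$ for $1\le a\le h$. Write $\sigma_a$ and $\chi_a$ for the functions of Section 3 with parameters $(t_a,w_a)$. The intervals $[t_a,t_a+w_a]$ tile an interval containing $[0,1]$. So for $x\in[0,1]$,
$$\sum_aw_a\sigma_a(x)=x,\qquad\sum_aw_a\chi_a(x)\le\tau+4x.\tag{6}$$
Each $kw_a$ is an integer. Since $\sigma_a(0)=0$, we can run Refine on all entries of a row at once, using the same queries and stopping decisions, and the result is a sparse vector.

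**Algorithm 2: RefinedColumnSum**

1. Set $N_0=\lceil2\ln(2k/\delta)\rceil$ and $N=\lceil CV\beta^{-2}\ln(2k/\delta)\rceil$.
2. For each $a$, query $N_0kw_a$ uniform rows with $\epsilon=w_a/8$ and $\lambda=1/8$. Every column with a reported entry of at least $w_a/4$ becomes a *candidate*.
3. For each $a$, run Refine$(t_a,w_a)$ on $Nkw_a$ fresh uniform rows. Let $\hat\mu$ be $\tau/N$ times the sum of all returned vectors.
4. Output the candidates $j$ with $\hat\mu_j\ge(1-\beta/2)\tau$.

**Theorem 4.1 (Refined Column Sum).** *For every $\Delta\in[1,n]$, $c>1$ and $\delta\in(0,1)$, Algorithm 2 solves SignificantMatrixColumns at cost*
$$O\big(k\log(2k)\,\log(2k/\delta)\,V^2\beta^{-2}\big).$$
*Here $V^2\beta^{-2}$ is $O(\beta^{-\max\{2,\gamma+1\}})$ if $\gamma\ne1$, and $O(\beta^{-2}\log^2(2/\beta))$ if $\gamma=1$.*

*Proof.* By Lemma 3.1, slice $a$ costs $Nkw_a\cdot O(V/w_a)$ in Step 3. Summing over the $h+1$ slices gives the stated bound, which dominates the cost of Step 2. The estimates for $V$ follow by summing a geometric series.

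Let $\mu_j=\frac1n\sum_im_{i,j}$, and call $j$ significant if $\mu_j\ge\tau$. As $\sum_j\mu_j=1$, there are at most $k$ significant columns.

In Step 2, an entry of at least $w_a/2$ is reported as at least $w_a/4$. From (6) and $\sigma_a\le\chi_a$ we get
$$x\le\tau/2+\sum_aw_a\mathbf I[x\ge w_a/2].$$
A significant column therefore satisfies $\sum_aw_a\Pr_i[m_{i,j}\ge w_a/2]\ge\tau/2$, and is missed with probability at most $e^{-N_0/2}\le\delta/(2k)$. Conversely, an entry reported as at least $w_a/4$ is at least $w_a/9$. So each query creates at most $9/w_a$ candidates, and there are at most $9N_0k(h+1)$ in all.

Condition on Step 2, fix a candidate $j$, and put $\nu=\tau+4\mu_j$. Consider the $j$-th coordinates of the vectors returned in Step 3, each conditioned on the history before its row is drawn. By Lemma 3.1 and (6):

- their conditional means sum to within $Nk\beta\nu/24$ of $Nk\mu_j$;
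- their conditional second moments sum to at most $121VNk\nu$;
- each is at most $528V/\beta$ in absolute value.

Apply Lemma A.1 with deviation $Nk\beta\nu/24$, and use $k\nu\ge1$. We obtain
$$\Pr\big[|\hat\mu_j-\mu_j|>\beta\nu/12\big]\le2e^{-\Omega(\beta^2N/V)}.$$
For large $C$, the sum of these probabilities over all candidates is at most $\delta/2$.

Suppose that no such deviation occurs. If $\mu_j\ge\tau$, then $\nu\le5\mu_j$ and $\hat\mu_j\ge(1-5\beta/12)\tau$. If $\mu_j<(1-\beta)\tau$, then $\nu\le5\tau$ and $\hat\mu_j<(1-7\beta/12)\tau$. In both cases Step 4 decides correctly. ∎

In the $(c_1,c_2,c_3,c_4)$-SARA model of [3], a query may fail with a chosen probability $p$, and costs $c_1\lambda^{-c_2}\epsilon^{-1}\log^{c_3}(1/\epsilon)\log^{c_4}n\,\log(1/p)$.

**Corollary 4.2.** *In the $(c_1,c_2,c_3,c_4)$-SARA model, SignificantMatrixColumns can be solved at cost $\tilde O(c_1k\beta^{-(c_2+1)})$, where the tilde hides powers of $\log(n/(\beta\delta))$.*

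*Proof.* Run Algorithm 2 with $\gamma=c_2\ge1$ and error $\delta/2$. Its queries have $\epsilon=\Omega(\beta/k)$, and their number is bounded by some $q$ polynomial in $k$, $1/\beta$ and $\log(1/\delta)$. Take $p=\delta/(2q)$. Except with probability $\delta/2$, the run coincides with a run against an oracle that never fails. ∎

### 4.3 A Tight Lower Bound

**Theorem 4.3 (Hardness of Column Sums).** *Let $c\le2$, $\delta\le1/3$, $k\ge C$ and $\sqrt{n\Delta}\ge C\beta^{-2}\ln(k/\delta)$. Every algorithm for SignificantMatrixColumns has cost*
$$\Omega\big(k\log k\,\log(k/\delta)\,\beta^{-\max\{2,\gamma+1\}}\big).$$
*For $\gamma\le1$, this holds even for an oracle whose errors are purely additive.*

*Proof.* Put $(\zeta,\eta)=(1,\beta)$ if $\gamma\le1$, and $(\zeta,\eta)=(2\beta,1/2)$ otherwise. In both cases $\zeta\le1$, $\beta\le\eta\le1/2$ and $\zeta\eta=\beta$. Let $J$ be the power of two in $(\sqrt k/2,\sqrt k]$, and let $n'=J\lfloor n/J\rfloor\ge n/2$.

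We use a box $(a,j)$ of bias $\eta$ for each scale $0\le a\le\log J$ and each residue $j$ modulo $J$. Each box owns a main column and a twin column. Row $i\le n'$ holds one coin from each of the boxes $(a,i),\dots,(a,i+2^a-1)$, at every scale $a$. So a box of scale $a$ has $M_a=2^an'/J$ coins. Put
$$u_a=(1-\beta/2)\Delta/M_a=2^{-a}u_0,\qquad\text{so that } u_0\le2J/k.$$
A coin $\xi$ of scale $a$ places $u_a(1+\zeta\xi)$ in the main column of its box and $u_a(1-\zeta\xi)$ in the twin column. The entries of a row sum to at most $2u_0(\log J+1)\le1$, and this sum does not depend on the coins. One further column takes the remaining mass of every row. All other entries are zero.

A main column has sum $(1-\beta/2)\Delta(1+\zeta\bar\xi)$, where $\bar\xi$ is the average of its coins. There are at most $k$ boxes, and $M_a\ge\sqrt{n\Delta}/2$. By Hoeffding's inequality, with probability at least $1-\delta$ every box has $|\bar\xi-\theta\eta|<\eta/3$, where $\theta$ is its sign. Since $(1-\beta/2)\cdot2\beta/3\ge\beta/2$, the column sum is then above $\Delta$ if $\theta=1$, and below $(1-\beta)\Delta$ if $\theta=-1$. So a correct output reveals all the signs.

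The oracle reports the remainder column and the zero positions exactly. At the positions that hold coins of scale $a$, it reports:

- $0$, if $\epsilon\ge2u_a$;
- otherwise $u_a$, if $\epsilon\ge\zeta u_a$ or $\lambda\ge2\zeta$;
- otherwise the true entries.

These answers are legal, because $\lambda\ge2\zeta$ forces $\zeta\le1/2$, and then the true entries are at least $u_a/2$. An answer has at most $1+\sum_{a:\,u_a>\epsilon/2}2u_0/u_a=O(1/\epsilon)$ nonzero entries. When $\zeta=1$, the condition $\lambda\ge2\zeta$ never holds, so the errors are purely additive.

Let $a$ be the largest scale whose true entries a given query receives. Answering it takes fewer than $2^{a+1}$ coins, while its cost is at least
$$(2\zeta)^{-\gamma}(\zeta u_a)^{-1}=2^{a+1}(2\zeta)^{-\gamma-1}/u_0.$$
Each inspected coin thus costs at least $(2\zeta)^{-\gamma-1}k/(2J)$. By (4), the expected number of inspected coins is $\Omega(J\log k\,\log(k/\delta)/\eta^2)$. The product of these two quantities is the claimed bound. ∎

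## 5 Identifying Nodes with Significant PageRank

### 5.1 A Multi-Scale Choice of Walk Lengths

Let $D$ be a known integer bound on the in-degrees, and assume
$$\alpha\le1/2,\qquad(1-\alpha)^2D\ge9/8.\tag{7}$$
Put $R=(1-\alpha)D$, and define $\rho$ and $K$ as in Section 1. Since $D\ge2$ and $1/R\le\frac89(1-\alpha)$, we have
$$R\ge\max\{3/2,\sqrt D\},\qquad\frac{\alpha}{1-1/R}\le\frac9{10},\qquad(1-\alpha)^{\log_R\Delta}=\Delta^{1-\rho}.\tag{8}$$

Set $\ell=\lceil\log_R\Delta\rceil$ and $\omega=(1-\alpha)^\ell$, so that $n\omega\le K\Delta$. Induction on $t$ gives $x_t(v)\le D^t$, and hence
$$\mathrm{pr}_{\ell-j}(v)\le\alpha R^{\ell-j}\le\alpha\Delta R^{1-j}\qquad(1\le j\le\ell).\tag{9}$$
Thus the contributions of walks shorter than $\ell$ decay geometrically. Dropping all of these walks would bias the estimate, and sampling them at their natural frequency would be wasteful. We sample them at an intermediate rate.

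Let $\phi=17/(16(1-\alpha))$, $j_0=\lceil\log_R(12/\beta)\rceil$ and $t_0=\max\{0,\ell-j_0\}$. By (7), $\phi\le17/8$ and $\phi/R\le17/18$. For $t\ge t_0$ define
$$w_t=z\,\omega\,\phi^{\max\{0,\ell-t\}},\qquad q_t=\alpha(1-\alpha)^t/w_t,$$
where $z$ is chosen so that $\sum_tq_t=1$. We have $1\le z\le1+\alpha\sum_{j\ge1}(16/17)^j\le9$.

Every walk below starts at a uniform node and follows uniform out-links.

**Algorithm 3: MultiScalePageRank**

1. Run $\lceil10K\ln(20K/\delta)\rceil$ walks, each having length $\ell+t$ with probability $\alpha(1-\alpha)^t$. Their endpoints are the *candidates*.
2. Run $N=\lceil CK\beta^{-2}\ln(2K/\delta)\rceil$ walks, each having length $t$ with probability $q_t$. A walk of length $t$ adds $nw_t/N$ to the score of its endpoint.
3. Output the candidates of score at least $(1-\beta/2)\Delta$.

**Theorem 5.1 (Multi-Scale PageRank).** *Assume (7). For every $\Delta\in[1,n]$, $c>1$ and $\delta\in(0,1)$, Algorithm 3 solves SignificantPageRanks on graphs of maximum in-degree at most $D$, at cost (2).*

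*Proof.* Each walk has expected length at most $\ell+1/\alpha$, and $\ell\le1+2\log_D\Delta$ by (8). This gives the cost.

Let $\mathrm{pr}(v)\ge\Delta$. By (8) and (9), $\sum_{t<\ell}\mathrm{pr}_t(v)\le0.9\Delta$. A walk of Step 1 therefore ends at $v$ with probability
$$\frac1{n\omega}\sum_{t\ge\ell}\mathrm{pr}_t(v)\ge\frac1{10K}.$$
So there are at most $10K$ such nodes, and with probability at least $1-\delta/2$ all of them become candidates.

Now fix a candidate $v$ and put $\nu=\max\{\mathrm{pr}(v),\Delta\}$. For one walk of Step 2, let $Y=nw_t$ if it has length $t$ and ends at $v$, and let $Y=0$ if it ends elsewhere. Then $\mathbf EY=\sum_{t\ge t_0}\mathrm{pr}_t(v)$. By (8) and (9),
$$0\le\mathrm{pr}(v)-\mathbf EY\le0.9\Delta R^{-j_0}\le\beta\Delta/8.$$
Again by (9),
$$\mathbf EY^2=n\sum_{t\ge t_0}w_t\,\mathrm{pr}_t(v)\le9n\omega\Big(\mathrm{pr}(v)+\alpha\Delta\phi\sum_{j\ge1}(\phi/R)^{j-1}\Big)\le189K\nu^2.$$
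Moreover $\phi^{j_0}\le\phi R^{j_0-1}\le12\phi/\beta$, so $0\le Y\le230K\nu/\beta$.

By Lemma A.1, the score of $v$ is within $\beta\nu/4$ of $\mathbf EY$, except with probability $2e^{-\Omega(N\beta^2/K)}$. For large $C$, these probabilities sum to at most $\delta/2$ over the candidates. When no exception occurs, each candidate's score is within $3\beta\nu/8$ of its PageRank, and Step 3 decides correctly. ∎

### 5.2 Tight Lower Bounds for SignificantPageRanks

In both constructions, each box of coins controls the PageRank of one node. Coins have bias $\beta$, and we record them as bits $X_i=(1+\xi_i)/2$. The next lemma says when that node's PageRank reveals the sign of its box.

**Lemma 5.2.** *Let $\beta\le1/2$, and let $X_1,\dots,X_M$ be the bits of a box of sign $\theta$. Let $Y=A+\sum_iF_iX_i$ and $F=\sum_iF_i$, where*
$$0\le A\le\frac\Delta{20},\qquad0\le F_i\le\frac{3\Delta}M,\qquad0\le A+\frac F2-\Big(1-\frac\beta2\Big)\Delta\le\frac{\beta\Delta}{20}.\tag{10}$$
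*Except with probability $2e^{-\beta^2M/450}$, we have $Y\ge\Delta$ if $\theta=1$, and $Y<(1-\beta)\Delta$ if $\theta=-1$.*

*Proof.* By (10), $F\ge1.4\Delta$. Also $\mathbf EY=A+F/2+\theta\beta F/2$. This mean is at least $(1+0.2\beta)\Delta$ if $\theta=1$, and at most $(1-1.15\beta)\Delta$ if $\theta=-1$. Apply Hoeffding's inequality with deviation $0.1\beta\Delta$. ∎

In the first construction, each coin is hidden among about $1/\alpha$ links.

**Theorem 5.3 (Hardness for General Graphs).** *Let $\alpha\le1/2$, $c\le2$, $\delta\le1/3$ and $C\le\Delta\le n/C$. If*
$$Q^*=\frac{k}{\alpha\beta^2}\ln\frac k\delta\le\frac{n^2}{C},$$
*then every algorithm for SignificantPageRanks makes $\Omega(Q^*)$ queries.*

*Proof.* Put $\bar\alpha=1-\alpha$, $p=\lceil1/\alpha\rceil$, $J=\lfloor k/700\rfloor$, $b=\lfloor\Delta/100\rfloor$, $N=Jb$ and $M=\lfloor Nb/p\rfloor$. We have $Nb/p=\Omega(\alpha n\Delta)$. So for large $C$ the hypotheses give
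$$M\ge450\beta^{-2}\ln(2k/\delta),\qquad\beta J\Delta\ge5.\tag{11}$$
For the second inequality, note that $J\Delta\ge n/1400$ and $\beta^2\ge C/(n\Delta)\ge C^2/n^2$.

*The graph.* For each $j\le J$ there are two roots $r_j$ and $r_j'$. Each root has a self-loop, and $b$ *receivers* of its own that link to it. We match the receivers of $r_j$ with those of $r_j'$.

Each of the $2N$ receivers $t$ has a companion $\bar t$, which links to a common hub. A further $W$ nodes, with $W$ chosen below, also link to the hub. The hub links to nodes $u_1,\dots,u_N$. Nodes $v_1,\dots,v_N$ have no in-links. All unused nodes get self-loops.

Each pair $(i,t)$, with $i\le N$ and $t$ a receiver, is a *slot*. An *off* slot contributes the links $u_i\to\bar t$ and $v_i\to t$. An *on* slot contributes $u_i\to t$ and $v_i\to\bar t$. Adjacency lists are ordered by slot. No degree depends on the states of the slots, and any query can be answered from the state of at most one slot.

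For each $j$, the matching of receivers gives $Nb$ pairs of slots. From these we form $M$ disjoint groups of $p$ pairs, one group for each coin of box $j$. In every group, one uniformly random pair is *live*. If the coin's bit is $1$, the slot of the live pair on the side of $r_j$ is on. If the bit is $0$, the slot on the side of $r_j'$ is on. All other slots are off. The fraction of slots that are on is always
$$f=\frac{JM}{2N^2}=\frac{M}{2Nb}\in[\alpha/6,\alpha/2].$$

*The PageRanks.* Each $v_i$ has PageRank $\alpha$. All the $u_i$ have the same PageRank, say $y/N$. The companions then have total PageRank $2\alpha N+\bar\alpha((1-f)y+f\alpha N)$. Substituting this into the equations for the hub and the $u_i$ gives
$$\big(1-\bar\alpha^3(1-f)\big)\,y=\alpha\big(N+\bar\alpha+\bar\alpha^2W+2\bar\alpha^2N+\bar\alpha^3fN\big).$$
The coefficient of $y$ lies in $[\alpha,3.5\alpha]$. So $y$ does not depend on the coins. It is an affine function of $W$, with slope in $[1/14,1]$ and with value at most $5N$ at $W=0$. Also $y\ge\alpha N$.

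If $X$ of the bits of box $j$ equal $1$, the receivers of $r_j$ have total PageRank
$$\alpha b+\bar\alpha\Big(\frac{\alpha b}2+X\,\frac{y/N-\alpha}{2N}\Big).$$
The PageRank of $r_j$ is $1$ plus $\bar\alpha/\alpha$ times this total. Thus $\mathrm{pr}(r_j)=A+FX/M$, where
$$A=1+\bar\alpha b+\frac{\bar\alpha^2b}2\le\frac\Delta{20},\qquad F=\frac{\bar\alpha^2f}{\alpha J}(y-\alpha N).$$
As a function of $W$, the quantity $F$ starts at most at $\Delta/40$, and its slope lies in $[1/(336J),\,1/(2J)]$.

Take the least integer $W$ with $A+F/2\ge(1-\beta/2)\Delta$. Then $W\le672J\Delta+1$, so the construction uses at most $700J\Delta\le n$ nodes. The overshoot is at most $1/(4J)$, which by (11) is at most $\beta\Delta/20$. In particular $F\le2\Delta$, and (10) holds with $F_i=F/M$. By Lemma 5.2 and (11), with probability at least $1-\delta$ a correct output reveals all the signs.

*The queries.* A reader chooses the live pairs itself and simulates the algorithm. It inspects a coin only when a query touches the corresponding live pair. Until then, given everything the algorithm has seen, the live pair is uniform among the untouched pairs of its group. So a query to a group that has had fewer than $p/2$ earlier queries uncovers a new live pair with probability at most $2/p$.

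In a run of $Q$ queries, at most $2Q/p$ groups receive $p/2$ queries or more. Hence the reader inspects at most $4\mathbf E[Q]/p$ coins in expectation. By (4), $\mathbf E[Q]=\Omega(pJ\beta^{-2}\log(k/\delta))=\Omega(Q^*)$. ∎

In the second construction, each coin is the parity of bits spread over the levels of a tree.

**Theorem 5.4 (Hardness for Bounded In-Degree).** *Assume (7), $c\le2$, $\delta\le1/3$ and $K\ge C$. Put $H=\beta^{-2}\ln(K/\delta)$, and suppose that $\Delta\ge CH/\alpha$. Every algorithm for SignificantPageRanks on graphs of maximum in-degree at most $D$ makes*
$$\Omega\Big(KH\Big(\frac1\alpha+\log_D\frac\Delta H\Big)\Big)$$
*queries. This holds even if all out-degrees equal $1$.*

*Proof.* Let $M=\lceil450\beta^{-2}\ln(2K/\delta)\rceil=\Theta(H)$, so that $\Delta\ge200M/\alpha$ for large $C$. Let $p=\lceil1/\alpha\rceil$ and $g=\lceil\log_DM\rceil$. Let $h\ge0$ be the largest integer with $MR^h\le\Delta/200$, and put $L=p+h$. Since $L\ge2$ and $R\geq 3/2$,
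$$L=\Omega\big(1/\alpha+\log_D(\Delta/H)\big).$$

All links point from child to parent. When all out-degrees are $1$, a node $r$ with a self-loop has
$$\mathrm{pr}(r)=\sum_u(1-\alpha)^{\mathrm{dist}(u,r)},$$
where the sum is over the nodes that reach $r$. We call the summand the *weight* of $u$.

*One coin.* Let $\Gamma$ be the tree with root $o$ that consists of a path of $p$ edges, followed by a complete $D$-ary tree of depth $h$. It has depth $L$. The gadget for a bit $X_i$ has nodes $(u,s)$, for $u\in\Gamma$ and $s\in\{0,1\}$.

Choose bits $e_1,\dots,e_L$ uniformly subject to $e_1\oplus\dots\oplus e_L=X_i$. If $u$ has depth $t\ge1$ and parent $u'$, link $(u,s)$ to $(u',s\oplus e_t)$. Give $(o,0)$ a self-loop.

Below the leaves $(u,0)$ we attach *feeder* nodes, which continue the $D$-ary tree in breadth-first order. Their number is chosen below. The feeders reach $(o,1)$ if and only if $X_i=1$. For every $u\in\Gamma$, exactly one of $(u,0)$ and $(u,1)$ reaches $(o,1)$, whatever the bits are.

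*One box.* Take a root $r$ with a self-loop and one child. That child is the top of a $D$-ary tree of depth $g$, pruned to its first $M$ leaves and their ancestors. Identify these leaves with the nodes $(o,1)$ of the $M$ gadgets. Apart from the leaves, this part has at most $1+M+g\le3M$ nodes. All in-degrees are at most $D$.

Now $\mathrm{pr}(r)=A+\sum_iF_iX_i$, where $F_i$ is the weight that the feeders of gadget $i$ have when $X_i=1$. The constant $A$ satisfies
$$A\le3M+M(p+3R^h)\le3M/\alpha+3MR^h\le\Delta/20.$$
Add feeders one at a time, cycling through the gadgets, until $A+F/2\ge(1-\beta/2)\Delta$. This process ends because $R>1$. Each node has weight at most $1$. So the overshoot is at most $1/2\le\beta\Delta/20$, and $A+F\le2\Delta$. Also $F_i\le F/M+1\le3\Delta/M$. Thus (10) holds.

*The size of a box.* Let $d$ be the depth of the deepest feeder, measured from the lower end of the path in $\Gamma$. Level $d-1$ is complete in every gadget, so
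$$M(1-\alpha)^{g+1+p}R^{d-1}\le A+F\le2\Delta.$$
Using $M\ge D^{g-1}$, $1-\alpha\ge1/2$ and $(1-\alpha)^p\ge1/8$, we get $R^{g+d-2}\le64\Delta$. Hence $g+d\le\log_R\Delta+13$.

By (8), every node counted in $A+F$ has weight at least
$$(1-\alpha)^{g+1+p+d}\ge2^{-17}\Delta^{1-\rho}.$$
There are thus at most $2^{18}\Delta^\rho$ such nodes. The second copies of the nodes of $\Gamma$ at most double this count. So we can fit $J=\lfloor K/2^{19}\rfloor$ boxes in $n$ nodes, giving self-loops to the nodes left over. By Lemma 5.2, with probability at least $1-\delta$ a correct output reveals all the signs.

*The queries.* Order the in-links of gadget nodes by position in $\Gamma$. Then every query can be answered from at most one bit $e_t$ of one gadget. Any $L-1$ bits of a gadget are uniform and independent of its coin. A reader can therefore draw these bits as they are needed, and inspect the coin only when the last bit is requested. In $Q$ queries it inspects at most $Q/L$ coins. By (4), $\mathbf E[Q]=\Omega(LKH)$. ∎

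**Corollary 5.5.** *Under the hypotheses of Theorem 5.3, the complexity of SignificantPageRanks is given by (1). Under those of Theorem 5.4, if also $\Delta\ge H^2$, the bound (2) is optimal up to a constant factor.*

*Proof.* For general graphs take $D=n$. Then $\log_D\Delta\le1$ and $K\le k$, so Theorem 5.1 matches Theorem 5.3. For the second claim, $\Delta\ge H^2$ gives $\log_D(\Delta/H)\ge\frac12\log_D\Delta$. ∎

## Appendix A: Concentration Bounds and the Coin Problem

We use Hoeffding's inequality in the following form. A sum of independent variables, with ranges of lengths $r_i$, deviates from its mean by $x$ or more with probability at most $2\exp(-2x^2/\sum_ir_i^2)$.

**Lemma A.1 (Freedman [7]).** *Let $d_1,\dots,d_N$ be martingale differences with $|d_i|\le b$, whose conditional variances always sum to at most $s^2$. Then*
$$\Pr\Big[\Big|\sum_id_i\Big|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2s^2+2bx/3}\Big).$$

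**Lemma A.2 (Coin Problem).** *Let $\eta\le1/2$. A reader that reports all $J$ signs with error probability at most $\delta'\le1/8$ inspects in expectation at least $J\ln(J/(4\delta'))/(16\eta^2)$ coins.*

*Proof.* Let $T$ be the number of distinct coins inspected, and put $\lambda=\ln\frac{1+\eta}{1-\eta}\le8\eta/3$. Let $\Lambda_j$ be $\lambda$ times the sum of the inspected coins of box $j$. The likelihood of a transcript factors over the boxes. So given the transcript, the signs are independent, and $\theta_j$ has log-odds $\Lambda_j$ and mean $\tanh(\Lambda_j/2)$.

Each fresh coin $\xi$ of box $j$ satisfies $\mathbf E[\theta_j\xi]=\eta$, given the signs and the past. Since $T$ is bounded, optional stopping gives
$$\eta\lambda\,\mathbf E[T]=\mathbf E\sum_j\theta_j\Lambda_j=\mathbf E\sum_j|\Lambda_j|\tanh(|\Lambda_j|/2).\tag{12}$$

Put $S=\sum_je^{-|\Lambda_j|}$. Given the transcript, the reader succeeds with probability at most
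$$\prod_j(1+e^{-|\Lambda_j|})^{-1}\le\frac1{1+S}.$$
By Markov's inequality, with probability at least $1/2$ its conditional error is at most $2\delta'$. In that event $S\le4\delta'\le1/2$, so $\tanh(|\Lambda_j|/2)\ge1/3$ for every $j$. By convexity of the exponential, we then also have $\sum_j|\Lambda_j|\ge J\ln(J/(4\delta'))$.

The right side of (12) is therefore at least $\frac16J\ln(J/(4\delta'))$. Dividing by $\eta\lambda\le8\eta^2/3$ completes the proof. ∎
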